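# A Local Exchange Theorem for the Induction of M-convex Functions through Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The function induced from an M-convex function through a network is M-convex unless it takes the value $-\infty$. Shioura proved this by an algorithm that turns two arbitrary feasible flows into two flows with exchanged boundaries and no larger total cost. His time bound grows with the distance between the flows. We show that, even with convex arc costs, the exchange can be made by changing each flow by at most one unit on the arcs of a single forest. It can be found with $\mathrm O(|V|^3)$ function evaluations and $\mathrm O(|V|^3+|V||A|)$ other operations, whatever the size of the flows. An exchange of $k$ units uses $k$ forests and $k$ times as much work. The resulting bounds on the change of flow are sharp. For M-convex functions on constant-parity jump systems we prove, without a time bound, that a total change of $5|A|$ in each flow suffices for one exchange. In both settings, an induced function that equals $-\infty$ at one point equals $-\infty$ on its whole effective domain.

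**Keywords:** M-convex function, network induction, submodular flow, exchange property, jump system.

## 1 Introduction

M-convex functions, introduced by Murota [9], carry the valuated matroids of Dress and Wenzel [1] over to the integer lattice. Write $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$, and let $\chi_u$ and $\chi_U$ be the characteristic vectors of an element $u$ and a set $U$. A function $f:\mathbf Z^X\to\mathbf R\cup\{+\infty\}$ with $\mathrm{dom}\,f\neq\emptyset$ is *M-convex* if it has the following property.

**(M-EXC)** Whenever $x,\widetilde x\in\mathrm{dom}\,f$ and $x(u)>\widetilde x(u)$, some $v$ with $x(v)<\widetilde x(v)$ satisfies
$$f(x-\chi_u+\chi_v)+f(\widetilde x+\chi_u-\chi_v)\le f(x)+f(\widetilde x).$$

All vectors in the domain of such a function have the same component sum.

Many operations on these functions, among them aggregation and convolution, are instances of induction through a network. Let $G=(V,A;V^+,V^-)$ be a directed graph with disjoint sets $V^+$ of entrances and $V^-$ of exits. Each arc $a$ has a convex cost $\gamma_a:\mathbf Z\to\mathbf R\cup\{+\infty\}$, whose domain is an interval expressing the capacities. A function $f^+:\mathbf Z^{V^+}\to\mathbf R\cup\{+\infty\}$ is also given.

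For a flow $\varphi\in\mathbf Z^A$, let $\partial\varphi(w)$ be the outflow minus the inflow at $w$. Let $(\partial\varphi)^\pm$ be the restriction of $\partial\varphi$ to $V^\pm$. The cost of $\varphi$ is
$$\Gamma(\varphi)=\sum_{a\in A}\gamma_a(\varphi(a))+f^+((\partial\varphi)^+).$$
The flow is *feasible* if $\Gamma(\varphi)<+\infty$ and $\partial\varphi$ vanishes outside $V^+\cup V^-$. It then *realizes* the vector $(\partial\varphi)^-$. We assume that a feasible flow exists. The induced function is
$$f(x)=\inf\{\Gamma(\varphi)\mid \varphi\text{ realizes }x\}\qquad(x\in\mathbf Z^{V^-}),$$
and a flow attaining this infimum is *optimal for $x$*.

**Theorem 1.1** (Murota [9, 10]) *If $f^+$ is M-convex and $f$ never equals $-\infty$, then $f$ is M-convex.* ∎

This theorem was extended to linking systems by Kobayashi and Murota [6], to jump M-convex functions by Kobayashi, Murota and Tanaka [7], and to jump M$^\natural$-convex functions by Murota [13]; see [14] for a survey. These extensions enlarge the setting, while the conclusion remains an inequality between values of $f$.

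Shioura [16] proved a statement about the flows themselves, for linear costs with capacities. Let $\varphi,\widetilde\varphi$ realize $x,\widetilde x$, not necessarily optimally, and let $x(u)>\widetilde x(u)$. His algorithm finds $v$ with $x(v)<\widetilde x(v)$ and flows $\varphi',\widetilde\varphi'$ realizing $x-\chi_u+\chi_v$ and $\widetilde x+\chi_u-\chi_v$ such that
$$\Gamma(\varphi')+\Gamma(\widetilde\varphi')\le\Gamma(\varphi)+\Gamma(\widetilde\varphi).\tag{1}$$
His analysis confines the new flows only to the box spanned by $\varphi$ and $\widetilde\varphi$. It gives the pseudo-polynomial time bound $\mathrm O((|V|^2\Omega+|A|)\,\|\varphi-\widetilde\varphi\|_1)$, where $\Omega$ is the time to evaluate $f^+$. One can instead compute optimal flows, for instance by the scaling algorithms for M-convex submodular flow [4, 5]. But the number of evaluations needed for that cannot be bounded in terms of the graph (Example 2.6).

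The aim of this paper is to show that the exchange (1) is local.

* It suffices to change each flow by at most one unit on the arcs of one forest. The forest does not depend on $u$, on $f^+$, or on the arc costs.
* The new flows can be found in $\mathrm O((|V|^2\Omega+|A|)\,|V|)$ time. Thus $|V|$ replaces $\|\varphi-\widetilde\varphi\|_1$ in Shioura's bound, and the number of operations becomes strongly polynomial. Both statements extend, with a factor $k$, to the exchange of $k$ prescribed units.
* For jump M-convex $f^+$, a total change of $5|A|$ in each flow suffices for one exchange. This strengthens the theorem of [7], which we use in its proof.

Shioura also showed that the value $-\infty$ spreads from a point $x_0$ to those points of $\mathrm{dom}\,f$ at which no further submodular constraint is tight [16, Theorem 2.4]. Locality implies that it spreads to all of $\mathrm{dom}\,f$.

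For optimal flows, changes of one unit per arc come from the usual shortest augmenting paths. The difficulty is that arbitrary flows leave negative cycles in their residual networks. We place two copies of the network, with very small capacities, into one flow problem, and we show by a cut estimate that its dual function is nonpositive.

The combination of duality with submodularity of the conjugate follows Murota's proof of the multiple exchange property for valuated matroids [12]. We solve the flow problem by the successive shortest path method of Moriguchi and Murota [8]. Our removal of successive forests resembles the sparse certificates of Nagamochi and Ibaraki [15].

Section 2 states the theorems and derives their consequences. Section 3 gives the algorithm, and Section 4 proves its correctness and time bound. Section 5 treats jump systems.

## 2 The Local Exchange Theorems

Put $[t]_+=\max\{t,0\}$, applied componentwise to vectors, and $y(W)=\sum_{w\in W}y(w)$. A *forest* is an arc set without undirected cycles. A flow lies *between* two flows if it does so on every arc. Arithmetic operations, comparisons and evaluations of $\gamma_a$ take unit time, and $\Omega\ge1$.

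**Theorem 2.1** *Let $f^+$ be M-convex, and let $\varphi,\widetilde\varphi$ realize $x,\widetilde x$. Let $\alpha$ be an integer vector with $0\le\alpha\le[x-\widetilde x]_+$ and $k=\alpha(V^-)\ge1$. There are forests $F_1,\dots,F_k$, depending only on $G$, $k$ and $\widetilde\varphi-\varphi$, an integer vector $\beta$, and flows $\varphi',\widetilde\varphi'$ between $\varphi$ and $\widetilde\varphi$ such that:*

(a) *$0\le\beta\le[\widetilde x-x]_+$ and $\beta(V^-)=k$;*

(b) *$\varphi'$ realizes $x-\alpha+\beta$, $\widetilde\varphi'$ realizes $\widetilde x+\alpha-\beta$, and (1) holds;*

(c) *for every arc $a$, both $|\varphi'(a)-\varphi(a)|$ and $|\widetilde\varphi'(a)-\widetilde\varphi(a)|$ are at most $|\{i\mid a\in F_i\}|$.*

*In particular, each flow changes by at most $k$ in the $\ell_\infty$-norm and by at most $k(|V|-1)$ in the $\ell_1$-norm. The algorithm* LOCAL EXCHANGE *finds these objects in $\mathrm O(k|V|(|V|^2\Omega+|A|))$ time.*

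The proof is in Sections 3 and 4, and it does not use Theorem 1.1. That theorem follows by the limiting argument of [16]. Apply Theorem 2.1 with $\alpha=\chi_u$ to sequences of flows whose costs tend to $f(x)$ and $f(\widetilde x)$, and pass to a subsequence on which $\beta=\chi_v$ is constant.

We next recall the notion of [11]. An *$(x,\widetilde x)$-increment* is a vector $\sigma=\pm\chi_v$ with $\|x+\sigma-\widetilde x\|_1=\|x-\widetilde x\|_1-1$. A function $f:\mathbf Z^X\to\mathbf R\cup\{+\infty\}$ with nonempty domain is *jump M-convex* if it has the following property.

**(JM-EXC)** For $x,\widetilde x\in\mathrm{dom}\,f$ and every $(x,\widetilde x)$-increment $\sigma$, some $(x+\sigma,\widetilde x)$-increment $\tau$ satisfies
$$f(x+\sigma+\tau)+f(\widetilde x-\sigma-\tau)\le f(x)+f(\widetilde x).$$

We call $\tau$ a *partner* of $\sigma$. Every M-convex function is jump M-convex.

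**Theorem 2.2** *Let $f^+$ be jump M-convex, let $\varphi,\widetilde\varphi$ realize $x,\widetilde x$, and let $\sigma$ be an $(x,\widetilde x)$-increment. There are an $(x+\sigma,\widetilde x)$-increment $\tau$ and flows $\varphi',\widetilde\varphi'$ between $\varphi$ and $\widetilde\varphi$, realizing $x+\sigma+\tau$ and $\widetilde x-\sigma-\tau$, such that (1) holds and*
$$\|\varphi'-\varphi\|_1\le5|A|,\qquad\|\widetilde\varphi'-\widetilde\varphi\|_1\le5|A|.$$

This is proved in Section 5. In both theorems $\varphi'$ stays in a finite set, however far away $\widetilde\varphi$ is. This determines where the infimum defining $f$ is finite and where it is attained.

**Theorem 2.3** *If $f^+$ is M-convex or jump M-convex, exactly one of the following holds.*

(i) *$f=-\infty$ on all of $\mathrm{dom}\,f$.*

(ii) *Every point of $\mathrm{dom}\,f$ has an optimal flow.*

(iii) *$f$ is finite on $\mathrm{dom}\,f$, and no point has an optimal flow.*

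*Suppose further that $f^+$ is M-convex and (i) fails. Let $\varphi$ realize $x$, let $\widetilde x\in\mathrm{dom}\,f$, and put $k=\|x-\widetilde x\|_1/2$. Then some flow $\varphi^*$ realizing $\widetilde x$ satisfies $\|\varphi^*-\varphi\|_\infty\le k$, $\|\varphi^*-\varphi\|_1\le k(|V|-1)$, and*
$$\Gamma(\varphi^*)-f(\widetilde x)\le\Gamma(\varphi)-f(x).\tag{2}$$

**Proof.** Fix $\varphi$ realizing $x$, and let $\widetilde x\ne x$ belong to $\mathrm{dom}\,f$. In the jump case, assume for the moment that $\|x-\widetilde x\|_1=2$. Let $\widetilde\varphi$ be any flow realizing $\widetilde x$.

Apply Theorem 2.1 with $\alpha=[x-\widetilde x]_+$, which forces $\beta=[\widetilde x-x]_+$, or apply Theorem 2.2. We obtain flows satisfying (1), where $\varphi'$ realizes $\widetilde x$ and $\widetilde\varphi'$ realizes $x$. Only finitely many flows realize $\widetilde x$ within the stated distance of $\varphi$. Let $\varphi^*$ be the cheapest of them. It does not depend on $\widetilde\varphi$, and
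$$\Gamma(\varphi^*)+f(x)\le\Gamma(\varphi)+\Gamma(\widetilde\varphi).$$
If $f(x)$ is finite, taking the infimum over $\widetilde\varphi$ shows that $f(\widetilde x)$ is finite and that (2) holds. If $\varphi$ is optimal, then so is $\varphi^*$, by (2).

Thus finiteness and attainment both pass from $x$ to $\widetilde x$. In the jump case, Theorem 2.2 connects any two points of $\mathrm{dom}\,f$ by steps of length two within $\mathrm{dom}\,f$, which completes the proof. ∎

All three cases occur: attach a loop of cost $-t$, $t^2$ or $2^{-t}$ to a network with finite capacities. The next examples show the limits of Theorem 2.1 and of the approach through optimal flows.

**Example 2.4** (Both norm bounds are attained.) Let $G$ be a directed path from $v$ to $u$, with $V^-=\{u,v\}$, no entrances, and zero costs. Take $\varphi\equiv0$, $\widetilde\varphi\equiv L\ge k$ and $\alpha=k\chi_u$. Then necessarily $\varphi'\equiv k$.

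**Example 2.5** (One cannot require $\varphi'+\widetilde\varphi'=\varphi+\widetilde\varphi$.) We use the standard non-base-orderable matroid. Let $V^+$ be the edge set of the complete graph on $\{1,2,3,4\}$. Let $f^+$ be zero on characteristic vectors of spanning trees and $+\infty$ elsewhere. One arc of zero cost leaves each entrance. The arcs from $14$ and $23$ enter a common exit, and the other four arcs enter separate exits.

Feasible flows correspond to spanning trees. Take $\varphi=\{12,23,34\}$ and $\widetilde\varphi=\{13,14,24\}$, and let $u$ be the exit of $13$. There are two choices of $v$.

* If $v$ is the exit of $12$, the new trees contain $\{13,34\}$ and $\{12,24\}$, so both must use $23$.
* If $v$ is the exit of $34$, they contain $\{12,13\}$ and $\{24,34\}$, so both must use $14$.

The sum of the flows changes in either case.

**Example 2.6** (Evaluating $f$ is harder than exchanging.) This is a bisection argument; compare Hochbaum [3]. Take two entrances joined by one arc of zero cost, and an isolated exit. Put $f^+(t,-t)=h(t)$ for a convex function $h$ on $\{0,\dots,L\}$, and $f^+=+\infty$ elsewhere. We claim that a deterministic algorithm needs more than $\log_2L-1$ evaluations in the worst case to compute $f(0)=\min h$.

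An adversary sets $h(0)=h(L)=1$ and $\varepsilon=1/(L+1)$. It keeps an open interval, initially $(0,L)$, outside which $h$ is fixed. The $j$-th query inside this interval receives the answer $\varepsilon^j$ and replaces the nearer endpoint. The function is interpolated linearly between the old and the new endpoint. Since $\varepsilon^i-\varepsilon^j\ge L\varepsilon^j$ for $i<j$, each piece is no steeper than the preceding piece on the same side.

After $j$ such queries the interval has length at least $L/2^j$. While its length is at least two, $h$ has a convex completion with any minimum value in $[0,\varepsilon^{j+1}]$. This proves the claim.

## 3 An Algorithm

Throughout Sections 3 and 4, the data are those of Theorem 2.1. We make two normalizations. Every vertex outside $V^+\cup V^-$ becomes an entrance whose coordinate is fixed at zero in $f^+$. Every arc with $\widetilde\varphi(a)<\varphi(a)$ is reversed, its flow values are negated, and its cost becomes $\gamma_a(-t)$. We then have $V=V^+\cup V^-$ and
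$$\delta:=\widetilde\varphi-\varphi\ge0.$$

Put $b=(\partial\varphi)^+$ and $\widetilde b=(\partial\widetilde\varphi)^+$. Let $g$ equal $f^+$ on the box spanned by $b$ and $\widetilde b$, and $+\infty$ outside it. The two points produced by (M-EXC) lie between the original two points, so $g$ is M-convex. Its domain is finite.

For $\delta(a)>0$, put $\mu(a)=(\gamma_a(\widetilde\varphi(a))-\gamma_a(\varphi(a)))/\delta(a)$. For $\delta(a)=0$, put $\mu(a)=0$. Convexity gives, for integers $0\le t\le\delta(a)$,
$$\gamma_a(\varphi(a)+t)\le\gamma_a(\varphi(a))+\mu(a)t,\qquad
\gamma_a(\widetilde\varphi(a)-t)\le\gamma_a(\widetilde\varphi(a))-\mu(a)t.\tag{3}$$

We first select the arcs that may change.

**Procedure FOREST**

**Input:** a nonnegative flow $\xi$.

Start with $F=\emptyset$, and scan the arcs of the support of $\xi$. Add the scanned arc $a$ to $F$. If it closes an undirected cycle, send flow around that cycle, in the direction that decreases $\xi(a)$, until some arc of the cycle has value zero. Remove all arcs of value zero from $F$. After the last arc, output $F$.

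**[End of Procedure FOREST]**

Put $\delta_0=\delta$. For $i=1,\dots,k$, let $F_i$ be the output of FOREST on a copy of $\delta_{i-1}$, and put $\delta_i=\delta_{i-1}-\chi_{F_i}$. Define $\kappa=\sum_i\chi_{F_i}$. For $W\subseteq V$, let $\kappa^{\rm in}(W)$ be the sum of $\kappa$ over the arcs entering $W$.

**Lemma 3.1** *Each $F_i$ is a forest, $0\le\kappa\le\delta$, and*
$$\kappa^{\rm in}(W)\ge\min\{k,-\partial\delta(W)\}\qquad(W\subseteq V).$$

**Proof.** FOREST keeps $\xi$ nonnegative, preserves $\partial\xi$, and breaks every cycle that it creates. At termination $F$ is the support of $\xi$, and it is contained in the support of the input. This gives the first two assertions. It also shows that $F_i$ has an arc entering $W$ whenever $\partial\delta_{i-1}(W)<0$.

Suppose that $\kappa^{\rm in}(W)<-\partial\delta(W)$. Then $\partial\delta_{i-1}(W)\le\partial\delta(W)+\kappa^{\rm in}(W)<0$ for every $i$. Hence each of the $k$ forests enters $W$, and $\kappa^{\rm in}(W)\ge k$. ∎

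We now build the *doubled network* $(N,E)$. Its vertex set is $N=V\cup V'$, where $V'=\{w'\mid w\in V\}$ is a disjoint copy of $V$. Put
$$\overline z(v)=-\alpha(v)+\min\{k,[\widetilde x(v)-x(v)]_+\}\qquad(v\in V^-).$$
Each arc $a=(s,t)$ with $\kappa(a)>0$ gives two arcs of $E$, and each exit $v$ gives one:

| arc $e$ | bounds $[\underline c(e),\overline c(e)]$ | unit cost $c(e)$ | name of its flow |
|---|---|---|---|
| $(s,t)$ | $[0,\kappa(a)]$ | $\mu(a)$ | $\psi(a)$ |
| $(t',s')$ | $[0,\kappa(a)]$ | $-\mu(a)$ | $\widetilde\psi(a)$ |
| $(v',v)$ | $[-\alpha(v),\overline z(v)]$ | $0$ | $z(v)$ |

A flow in this network is written $\zeta=(\psi,\widetilde\psi,z)$, with $\psi(a)=\widetilde\psi(a)=0$ when $\kappa(a)=0$.

For $y\in\mathbf Z^N$, let $y_1$ and $y_2$ be its parts on $V^+$ and on the copy of $V^+$. If $y$ vanishes on $V^-$ and on the copy of $V^-$, put
$$H(y)=g(b+y_1)+g(\widetilde b+y_2)-g(b)-g(\widetilde b).$$
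Otherwise put $H(y)=+\infty$. Exchanging within one summand shows that $H$ is M-convex. Its domain is finite, and $H(0)=0$.

**Lemma 3.2** *Suppose that $\zeta\in\mathbf Z^E$ respects the bounds and $\langle c,\zeta\rangle+H(\partial\zeta)\le0$. Then*
$$\varphi'=\varphi+\psi,\qquad\widetilde\varphi'=\widetilde\varphi-\widetilde\psi,\qquad\beta=z+\alpha\tag{4}$$
*satisfy (a)–(c) of Theorem 2.1, and both flows lie between $\varphi$ and $\widetilde\varphi$.*

**Proof.** The bounds $0\le\psi,\widetilde\psi\le\kappa\le\delta$ give (c) and the last assertion.

The boundary $\partial\zeta$ equals $\partial\psi$ on $V^+$ and $\partial\psi-z$ on $V^-$. On their copies it equals $-\partial\widetilde\psi$ and $z-\partial\widetilde\psi$. Since $H(\partial\zeta)$ is finite, $(\partial\psi)^-=(\partial\widetilde\psi)^-=z=\beta-\alpha$. By (3),
$$\Gamma(\varphi')+\Gamma(\widetilde\varphi')-\Gamma(\varphi)-\Gamma(\widetilde\varphi)\le\langle\mu,\psi-\widetilde\psi\rangle+H(\partial\zeta)\le0.$$
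This proves (b).

The bounds on $z$ give $0\le\beta\le[\widetilde x-x]_+$. Boundaries sum to zero and $\mathrm{dom}\,f^+$ has constant component sum. Hence all realized vectors have the same sum, and $\beta(V^-)=\alpha(V^-)$. ∎

To find such a flow we maintain $\zeta$, a point $y\in\mathrm{dom}\,H$, and a potential $P\in\mathbf R^N$. Write
$$c_P(e)=c(e)+P(s)-P(t)\quad(e=(s,t)\in E),\qquad
\Delta(y;s,t)=H(y-\chi_s+\chi_t)-H(y).$$
The *auxiliary graph* on $N$ has three kinds of arcs:

* a forward arc $(s,t)$ of length $c_P(e)$, for each $e=(s,t)$ with $\zeta(e)<\overline c(e)$;
* a backward arc $(t,s)$ of length $-c_P(e)$, for each $e=(s,t)$ with $\zeta(e)>\underline c(e)$;
* an exchange arc $(s,t)$ of length $\Delta(y;s,t)+P(s)-P(t)$, for all $s\ne t$ with $\Delta(y;s,t)<+\infty$.

Put $\nu=y-\partial\zeta$, so that $\nu(N)=0$. A vertex is a *source* if $\nu$ is positive there, and a *sink* if $\nu$ is negative there.

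**Algorithm LOCAL EXCHANGE**

**Step 0:** Compute $F_1,\dots,F_k$ and the doubled network.

**Step 1:** Set $y=0$ and $P(t)=\min_{s\in N}\Delta(0;s,t)$ for $t\in N$. Set $\zeta(e)=\underline c(e)$ if $c_P(e)\ge0$, and $\zeta(e)=\overline c(e)$ otherwise.

**Step 2:** If $\nu=0$, output (4) and stop.

**Step 3:** Compute the distances $d(w)$ from the set of sources in the auxiliary graph. Let $d^*$ be the least distance of a sink (it is finite by Lemma 4.4). Add $\min\{d(w),d^*\}$ to $P(w)$ for every $w\in N$.

**Step 4:** Among the paths of length zero from a source to a sink, take one with the fewest arcs. Increase $\zeta$ by one on its forward arcs and decrease $\zeta$ by one on its backward arcs. Add $\chi_t-\chi_s$ to $y$ for each of its exchange arcs $(s,t)$. Return to Step 2.

**[End of Algorithm LOCAL EXCHANGE]**

## 4 Correctness and Time Complexity

We use two standard facts.

**(F1)** [10, Theorem 6.26] A point $y$ in the domain of an M-convex function is a minimizer if and only if no point $y-\chi_s+\chi_t$ has a smaller value.

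**(F2)** [10, Theorems 6.45 and 8.4] If $g$ is M-convex with finite domain, then its conjugate $g^\bullet(p)=\max_y\{\langle p,y\rangle-g(y)\}$ is submodular on real vectors:
$$g^\bullet(p)+g^\bullet(p')\ge g^\bullet(p\vee p')+g^\bullet(p\wedge p').$$
Here $\vee$ and $\wedge$ denote componentwise maximum and minimum.

Because $\mathrm{dom}\,g$ has constant sum, we also have $g^\bullet(p+\lambda\mathbf 1)=g^\bullet(p)+\lambda\,b(V^+)$.

### 4.1 An Estimate of the Dual Function

The dual function of the doubled network is
$$D(P)=\sum_{e\in E}\ \min_{\underline c(e)\le t\le\overline c(e)}c_P(e)\,t\ +\ \min_y\{H(y)-\langle P,y\rangle\}.$$
We show that it is never positive. The first lemma estimates its last term.

**Lemma 4.1** *Let $p,\widetilde p\in\mathbf R^{V^+}$, and put $U(\theta)=\{w\in V^+\mid p(w)-\widetilde p(w)>\theta\}$. Then*
$$\bigl(g^\bullet(p)-\langle p,b\rangle+g(b)\bigr)+\bigl(g^\bullet(\widetilde p)-\langle\widetilde p,\widetilde b\rangle+g(\widetilde b)\bigr)\ \ge\ \int_{-\infty}^{\infty}\bigl[(\widetilde b-b)(U(\theta))\bigr]_+\,d\theta.\tag{5}$$

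**Proof.** The integrand vanishes when $U(\theta)$ is empty or equals $V^+$. Adding a constant to $\widetilde p$ changes neither side. We may therefore assume that $p-\widetilde p=\sum_{i=1}^m\lambda_i\chi_{U_i}$, where $\lambda_i>0$ and $U_1\subset\dots\subset U_m$ are the nonempty proper sets among the $U(\theta)$.

Let $U\subseteq U'$ and $\lambda,\lambda'\ge0$, and let $p_0$ be arbitrary. The vectors $p_0+\lambda\chi_U+\lambda'\chi_{U'}$ and $p_0+\lambda'\mathbf 1$ have minimum $p_0+\lambda'\chi_{U'}$ and maximum $p_0+\lambda\chi_U+\lambda'\mathbf 1$. So (F2) gives
$$g^\bullet(p_0+\lambda\chi_U+\lambda'\chi_{U'})+g^\bullet(p_0)\ge g^\bullet(p_0+\lambda\chi_U)+g^\bullet(p_0+\lambda'\chi_{U'}).$$
Consequently the set function $I\mapsto g^\bullet(\widetilde p+\sum_{i\in I}\lambda_i\chi_{U_i})$ is supermodular.

Take $I=\{i\mid(\widetilde b-b)(U_i)>0\}$ and $\rho=\sum_{i\in I}\lambda_i\chi_{U_i}$. Supermodularity for $I$ and its complement yields
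$$\begin{aligned}
g^\bullet(p)+g^\bullet(\widetilde p)&\ge g^\bullet(p-\rho)+g^\bullet(\widetilde p+\rho)\\
&\ge\langle p-\rho,b\rangle-g(b)+\langle\widetilde p+\rho,\widetilde b\rangle-g(\widetilde b).
\end{aligned}$$
The left side of (5) is thus at least $\langle\rho,\widetilde b-b\rangle$, which equals the integral. ∎

**Lemma 4.2** *$D(P)\le0$ for every $P\in\mathbf R^N$.*

**Proof.** For $w\in V$, put $p(w)=P(w)$, $\widetilde p(w)=P(w')$ and $q(w)=p(w)-\widetilde p(w)$. Let $W_\theta=\{w\in V\mid q(w)>\theta\}$.

The two copies of an arc $a=(s,t)$ contribute to $D(P)$ the amount
$$-\kappa(a)\bigl([p(t)-p(s)-\mu(a)]_++[\widetilde p(s)-\widetilde p(t)+\mu(a)]_+\bigr)\le-\kappa(a)[q(t)-q(s)]_+.$$
Note that $a$ enters $W_\theta$ exactly when $q(s)\le\theta<q(t)$.

The arc $(v',v)$ has reduced cost $-q(v)$, and it contributes at most $-[q(v)]_+\overline z(v)$. To see this, use its upper bound if $q(v)>0$, and its lower bound $-\alpha(v)\le0$ otherwise.

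The last term of $D(P)$ is minus the left side of (5), for the restrictions of $p,\widetilde p$ to $V^+$. Add these three estimates and discard the nonnegative contributions of the levels $\theta<0$. We obtain
$$-D(P)\ge\int_0^\infty\bigl(\kappa^{\rm in}(W_\theta)+R(W_\theta)\bigr)\,d\theta,$$
where
$$R(W)=\bigl[(\widetilde b-b)(W\cap V^+)\bigr]_++\overline z(W\cap V^-).$$

We check that $\kappa^{\rm in}(W)+R(W)\ge0$ for every $W\subseteq V$. Since $\overline z\ge-\alpha$, we always have $R(W)\ge-k$. If $W$ contains an exit $v$ with $\widetilde x(v)-x(v)\ge k$, then $\alpha(v)=0$ and $\overline z(v)=k$, so $R(W)\ge0$.

Otherwise $\overline z(v)\ge\widetilde x(v)-x(v)$ for all $v\in W\cap V^-$, and hence $R(W)\ge\partial\delta(W)$. Thus $R(W)\ge-\min\{k,-\partial\delta(W)\}$, and Lemma 3.1 finishes the proof. ∎

### 4.2 Correctness of the Algorithm LOCAL EXCHANGE

The analysis is that of successive shortest paths [8], with the no-shortcut argument of submodular flow theory [2]. We give it in full because the doubled problem is not yet known to be feasible. The invariant is the following.

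**(INV)** The integer flow $\zeta$ respects its bounds, $y\in\mathrm{dom}\,H$, and all auxiliary arcs have nonnegative length.

Under (INV), the value $\zeta(e)$ minimizes $c_P(e)t$ over its interval. By (F1), the point $y$ minimizes the M-convex function $H-\langle P,\cdot\rangle$. Therefore
$$D(P)=\langle c,\zeta\rangle+H(y)-\langle P,\nu\rangle.\tag{6}$$

**Lemma 4.3** *For $y\in\mathrm{dom}\,H$ and $s,t,w\in N$,*
$$\Delta(y;s,w)\le\Delta(y;s,t)+\Delta(y;t,w).\tag{7}$$
*Moreover, (INV) holds after Step 1.*

**Proof.** We may assume that $t\notin\{s,w\}$ and that the right side of (7) is finite. Apply (M-EXC) to $y-\chi_s+\chi_t$ and $y-\chi_t+\chi_w$ at the element $t$. The other element is $s$ or $w$. In either case the resulting points are $y$ and $y-\chi_s+\chi_w$, which gives (7).

The potential of Step 1 is finite, since $\Delta(0;t,t)=0$. By (7) it satisfies $P(t)\le P(s)+\Delta(0;s,t)$, so the exchange arcs have nonnegative length. The choice of $\zeta$ ensures the same for the other arcs. ∎

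**Lemma 4.4** *Suppose that (INV) holds and $\nu\ne0$. Then $d^*$ is finite. Steps 3 and 4 can be performed, preserve (INV), and decrease $\|\nu\|_1$ by two.*

**Proof.** Let $T$ be the set of vertices that cannot be reached from a source, and suppose that it contains every sink. Then $\nu(T)<0$. No auxiliary arc enters $T$, so (INV) remains true for the potential $P+\lambda\chi_T$ whenever $\lambda\ge0$. By (6),
$$D(P+\lambda\chi_T)=D(P)-\lambda\nu(T)\to+\infty\qquad(\lambda\to\infty).$$
This contradicts Lemma 4.2. Hence $d^*$ is finite.

An auxiliary arc $(s,t)$ of length $\ell\ge0$ satisfies $\min\{d(t),d^*\}\le\min\{d(s),d^*\}+\ell$. So Step 3 preserves (INV). It also gives length zero to a shortest path to a nearest sink, so the path of Step 4 exists.

That path is simple. Step 4 changes $\zeta$ only on arcs with $c_P(e)=0$, and it stays within their bounds. It lowers $\nu$ by one at the source, raises $\nu$ by one at the sink, and leaves $\nu$ unchanged elsewhere.

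It remains to show that the new $y$ belongs to the set $B$ of minimizers of $H-\langle P,\cdot\rangle$. Let $(s_1,t_1),\dots,(s_j,t_j)$ be the exchange arcs of the path, in order. Since the path has the fewest arcs,
$$y-\chi_{s_h}+\chi_{t_i}\notin B\qquad(h<i).\tag{8}$$
By (7) and (8), no two exchange arcs are consecutive on the path. Their $2j$ endpoints are therefore distinct.

Put $y^i=y+\sum_{h\le i}(\chi_{t_h}-\chi_{s_h})$, and assume inductively that $y^{i-1}\in B$. Apply (M-EXC) to $y^{i-1}$ and $y-\chi_{s_i}+\chi_{t_i}\in B$ at the element $s_i$. For some $w\in\{s_1,\dots,s_{i-1},t_i\}$, both $y^{i-1}-\chi_{s_i}+\chi_w$ and $y-\chi_w+\chi_{t_i}$ belong to $B$. By (8) we have $w=t_i$, so $y^i\in B$. ∎

By Lemmas 4.3 and 4.4, the algorithm terminates with $y=\partial\zeta$. At that point, (6) and Lemma 4.2 give
$$\langle c,\zeta\rangle+H(\partial\zeta)=D(P)\le0.$$
Lemma 3.2 shows that the output is correct.

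### 4.3 Time Complexity

FOREST spends $\mathrm O(|V|)$ time per arc, so Step 0 takes $\mathrm O(k|V||A|)$ time. After Step 1,
$$\tfrac12\|\nu\|_1\le\|\zeta\|_1\le2\|\kappa\|_1+k|V^-|\le3k|V|.$$
Thus there are at most $3k|V|$ iterations.

Step 1 and each iteration use $\mathrm O(|V|^2)$ evaluations of $f^+$. Since $|E|\le2|A|+|V|$, Dijkstra's algorithm in Step 3 and breadth-first search in Step 4 take $\mathrm O(|V|^2+|A|)$ time. The total is $\mathrm O(k|V|(|V|^2\Omega+|A|))$. This completes the proof of Theorem 2.1. ∎

## 5 Functions on Jump Systems

The potentials of Section 4 are not available for jump M-convex functions. We instead compare optimal flows one arc at a time, and then reach non-optimal flows through a penalty term.

We use two results of Kobayashi, Murota and Tanaka [7, Theorems 11 and 14]. Each of the following operations preserves jump M-convexity, provided the result never equals $-\infty$:

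* aggregation, that is, taking the infimum over a group of coordinates with prescribed sum;
* induction through a network with convex arc costs.

Translations, permutations and sign changes of coordinates clearly preserve (JM-EXC).

For a function $h$ on $\mathbf Z^X\times\mathbf Z^2$, define the *slices*
$$S(x,r)=\{(x,y_1,y_2)\in\mathrm{dom}\,h\mid y_1-y_2=r\}.$$

**Lemma 5.1** *Let $h$ be jump M-convex with finite domain, and suppose that it has a unique minimizer on each nonempty slice. Let $(x,y,y)$ and $(x',y',y')$ be the minimizers on $S(x,0)$ and $S(x',0)$. If $\|x-x'\|_1=2$, then $|y-y'|\le2$.*

**Proof.** Let $m(x,r)$ be the minimum of $h$ on $S(x,r)$, and let $\pi(x,r)$ be the value of $y_1+y_2$ at the minimizer. By a sign change and aggregation, $m$ is jump M-convex. Write $e_1,e_2$ for the unit vectors of the last two coordinates.

*Claim.* Let $x$ be arbitrary, let $\sigma$ be a signed unit vector in $\mathbf Z^X$, and let $r=\pm1$. Suppose that $S(x,0)$ and $S(x+\sigma,r)$ are nonempty. Then $|\pi(x+\sigma,r)-\pi(x,0)|$ equals $1$ or $3$. If it equals $3$, then $S(x+\sigma,-r)$ is nonempty and $|\pi(x+\sigma,-r)-\pi(x,0)|=1$.

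To prove this, use a translation and the symmetries $(y_1,y_2)\mapsto(y_2,y_1)$ and $(y_1,y_2)\mapsto(-y_2,-y_1)$. We may then assume that $r=1$ and that the two minimizers are $(0,0,0)$ and $(\sigma,j+1,j)$ with $j\ge0$. If $j=0$ we are done, so let $j\ge1$.

Applying (JM-EXC) to $m$ at $(0,2)$ and $(\sigma,-1)$, with increment $\sigma$, gives
$$m(0,0)+m(\sigma,1)\le m(0,2)+m(\sigma,-1).\tag{9}$$
This inequality is trivial if its right side is infinite.

Now apply (JM-EXC) to the two minimizers with increment $\sigma$. The partner $e_1$ would produce $(\sigma,1,0)$ and $(0,j,j)$. These lie in the original two slices and would both be minimizers, contrary to uniqueness. So the partner is $e_2$, and it produces $(\sigma,0,1)$ and $(0,j+1,j-1)$. By (9), these are the minimizers on $S(\sigma,-1)$ and $S(0,2)$.

Apply (JM-EXC) to the original pair again, with increment $e_1$. The partners $\sigma$ and $e_2$ would produce new points in the original two slices, and so are excluded. The partner is therefore $e_1$, and it produces $(0,2,0)$ and $(\sigma,j-1,j)$. By (9), these too are minimizers on their slices. Uniqueness on $S(\sigma,-1)$ gives $j=1$ and $\pi(\sigma,-1)=1$, which proves the claim.

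For the lemma, assume that $y\ne y'$, and write $x'=x+\sigma+\tau$ with signed unit vectors $\sigma,\tau$. Apply (JM-EXC) to the given minimizers with increment $\sigma$. The partner $\tau$ would produce $(x',y,y)$ and $(x,y',y')$, contrary to uniqueness. Hence $S(x+\sigma,r)$ is nonempty for some $r=\pm1$.

By the claim, we can choose $r$ with $|\pi(x+\sigma,r)-2y|=1$. The claim at $x'$, with the vector $-\tau$, gives $|\pi(x+\sigma,r)-2y'|\le3$. Thus $|2y-2y'|\le4$. ∎

**Lemma 5.2** *Let $f^+$ be jump M-convex, let every $\gamma_a$ have finite domain, and let $\varphi$ realize $x$.*

(i) *If $\varphi$ is optimal, $x'\in\mathrm{dom}\,f$ and $\|x'-x\|_1=2$, then some optimal flow $\varphi'$ for $x'$ satisfies $\|\varphi'-\varphi\|_\infty\le2$.*

(ii) *If $\varphi$ is not optimal, then some cheaper flow $\eta$ realizing $x$ satisfies $\|\eta-\varphi\|_\infty\le3$.*

**Proof.** (i) Add $\varepsilon|t-\varphi(a)|+\omega(a)t$ to each $\gamma_a(t)$. Here $\varepsilon>0$ is sufficiently small, and $\omega\in\mathbf R^A$ is sufficiently small relative to $\varepsilon$. There are finitely many feasible flows. Hence $\varphi$ remains optimal for $x$, and every flow that is now optimal for $x'$ was optimal before.

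For an arc $a=(s,t)$, replace $a$ by two arcs $(s,a_1)$ and $(a_2,t)$, where $a_1,a_2$ are new exits. The first arc has the perturbed cost of $a$. The second has cost zero on $\mathrm{dom}\,\gamma_a$ and $+\infty$ elsewhere. Let $h_a(x,y_1,y_2)$ be the induced function, written in terms of the flows $y_1,y_2$ on the new arcs. It is jump M-convex with finite domain. Moreover, $h_a(x,y,y)$ is the least perturbed cost of a flow in $G$ that realizes $x$ and has value $y$ on $a$.

Distinct points of one slice differ in $y_1$. They can have equal values only if $\omega$ lies on one of finitely many hyperplanes. Choose $\omega$ off these hyperplanes for all $a$, and let $\varphi'$ be optimal for $x'$ under the perturbed costs. Lemma 5.1, applied to $h_a$, gives $|\varphi'(a)-\varphi(a)|\le2$ for every $a$.

(ii) Among the cheaper flows realizing $x$, choose $\eta$ nearest to $\varphi$ in the $\ell_1$-norm. Restrict every arc to the interval between $\varphi$ and $\eta$. In the restricted network, $\eta$ is the only flow realizing $x$ that is cheaper than $\varphi$. After reversing an arc if necessary, take $a=(s,t)$ with $\eta(a)>\varphi(a)$.

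Lower the upper bound of $a$ to $\eta(a)-1$. Add exits $a_1,a_2$ and arcs $(s,a_1)$ and $(a_2,t)$ with values in $\{0,1\}$. Give the first the unit cost $\gamma_a(\eta(a))-\gamma_a(\eta(a)-1)$, and give the second zero cost. Consider the feasible flows with boundary $x$ on $V^-$.

Among those with value zero on both new arcs, $\varphi$ is optimal. A flow with value one on both new arcs becomes a flow of the restricted network when that unit is moved back to $a$. This correspondence is injective, and by convexity it does not increase the cost. The flow $\eta^\circ$ corresponding to $\eta$ has cost exactly $\Gamma(\eta)$. So $\eta^\circ$ is the unique optimal flow of the second kind.

The two boundary vectors are at distance two. By (i), $\eta^\circ$ differs from $\varphi$ by at most two on each arc. Hence $\|\eta-\varphi\|_\infty\le3$. ∎

**Lemma 5.3** *Let $f^+$ be jump M-convex, let every $\gamma_a$ have finite domain, and let $\varphi$ realize $x$. If $x'\in\mathrm{dom}\,f$ and $\|x'-x\|_1=2$, then some flow $\varphi'$ realizing $x'$ satisfies*
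$$\|\varphi'-\varphi\|_1\le5|A|,\qquad\Gamma(\varphi')-\Gamma(\varphi)\le f(x')-f(x).$$

**Proof.** Put $\rho(\eta)=\|\eta-\varphi\|_1$. For $\lambda\ge0$, put $\Gamma_\lambda=\Gamma+\lambda\rho$, and let $f_\lambda$ be the corresponding induced function. The arc costs remain convex, so Lemma 5.2 applies for every $\lambda$.

The functions $\lambda\mapsto f_\lambda(x)$ and $\lambda\mapsto f_\lambda(x')$ are minima of finitely many affine functions. Away from their breakpoints, their derivatives are $\rho(\eta)$ and $\rho(\eta')$, for any $\Gamma_\lambda$-optimal flows $\eta$ for $x$ and $\eta'$ for $x'$. By Lemma 5.2(i), we can choose these with $\|\eta'-\eta\|_1\le2|A|$. Integration gives
$$f_\lambda(x')-f_\lambda(x)\le f(x')-f(x)+2|A|\lambda.$$
Since $f_\lambda(x)\le\Gamma(\varphi)$, every $\Gamma_\lambda$-optimal flow $\varphi'$ for $x'$ satisfies
$$\Gamma(\varphi')-\Gamma(\varphi)\le f(x')-f(x)+\lambda\bigl(2|A|-\rho(\varphi')\bigr).\tag{10}$$

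Consider the set of $\lambda\ge0$ for which some $\Gamma_\lambda$-optimal flow for $x'$ has $\rho\le2|A|$. This set is closed. For large $\lambda$ the flow $\varphi$ is $\Gamma_\lambda$-optimal for $x$, so the set is nonempty by Lemma 5.2(i). Let $\lambda^*$ be its least element. If $\lambda^*=0$, then (10) proves the lemma.

Suppose that $\lambda^*>0$. Among the $\Gamma_{\lambda^*}$-optimal flows for $x'$ with $\rho\le2|A|$, choose $\eta$ with the largest $\rho$. For $0\le\lambda<\lambda^*$ it is not $\Gamma_\lambda$-optimal. Lemma 5.2(ii) then gives a flow $\varphi'$ realizing $x'$ with $\Gamma_\lambda(\varphi')<\Gamma_\lambda(\eta)$ and $\|\varphi'-\eta\|_\infty\le3$.

By finiteness, one flow $\varphi'$ serves for a sequence $\lambda\uparrow\lambda^*$. Passing to the limit shows that $\varphi'$ is $\Gamma_{\lambda^*}$-optimal. The strict inequality for $\lambda<\lambda^*$ then forces $\rho(\varphi')>\rho(\eta)$. By the choice of $\eta$,
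$$2|A|<\rho(\varphi')\le\rho(\eta)+3|A|\le5|A|.$$
Now (10) at $\lambda^*$ proves the lemma. ∎

**Proof of Theorem 2.2.** Restrict every $\gamma_a$ to the interval between $\varphi(a)$ and $\widetilde\varphi(a)$. Let $f_0$ be the function induced by the restricted network. It is jump M-convex by [7], and $x,\widetilde x\in\mathrm{dom}\,f_0$. Let $\tau$ be a partner of $\sigma$ for $f_0$.

In the restricted network, apply Lemma 5.3 to $\varphi$ and $x+\sigma+\tau$, and then to $\widetilde\varphi$ and $\widetilde x-\sigma-\tau$. The resulting flows satisfy the distance bounds, and
$$\Gamma(\varphi')+\Gamma(\widetilde\varphi')-\Gamma(\varphi)-\Gamma(\widetilde\varphi)\le f_0(x+\sigma+\tau)+f_0(\widetilde x-\sigma-\tau)-f_0(x)-f_0(\widetilde x)\le0.$$
∎

Theorem 2.2 also holds for jump M$^\natural$-convex $f^+$, with $\tau=0$ allowed and with the bound $5(|A|+1)$. Indeed, such a function becomes jump M-convex when a coordinate recording the parity of the component sum is added [13, Theorem 3.2]. It suffices to join this new entrance to a new exit by an arc of zero cost.

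For jump systems we have obtained neither a constant bound on each arc nor a polynomial algorithm, and we leave both questions open.
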